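# Nearly Tight Label-size Dependence of Multi-pass SGD for Structured Output Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured output prediction, a factor of the model can have a very large number $d$ of labels. For $m$ training examples, Mustafa et al. (2021) proved a complexity-based bound that is logarithmic in $d$. They also proved a stability-based bound for stochastic gradient descent (SGD) that is free of $d$, but needs $m^2$ iterations to reach the rate $1/\sqrt m$. We show how far the second result can be improved. For every step size, sample size and label size, we determine the worst-case excess risk after $K$ passes up to replacing $K$ by $K^{1-o(1)}$. After any number of passes, tuned SGD has excess structured hinge risk $O((\log d)^{1/4}/\sqrt m)$. The exponent $1/4$ is optimal, even when the number of passes is an arbitrarily large fixed power of $\log d$. Moreover, already for $\log d=m^{o(1)}$, the rate $1/\sqrt m$ requires either $O(m)$ or $\Omega(m^2)$ iterations. Our lower bound uses a loss on which SGD computes a tree of parity checks of its own training set.

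## 1 Introduction

Tagging, parsing and image segmentation are instances of structured output prediction (SOP). A model for such a task scores a joint assignment of many output variables by adding up local terms, called factors. The number $d$ of labels of a factor is exponential in the number of variables it touches. A useful learning guarantee must therefore depend very mildly on $d$.

Mustafa et al. (2021) gave two such guarantees. The first bounds the Rademacher complexity by $\sqrt{\log d/m}$, up to norm parameters and further logarithms. The second concerns SGD with sampling with replacement, step size $\eta$ and $T=Km$ iterations. If the loss is $G$-Lipschitz and the best model has norm at most $\Lambda$, the expected excess risk is

$$
O\Big(\frac{\Lambda^2}{\eta T}+\eta G^2\big(K+\sqrt T\big)\Big).\tag{1}
$$

This bound does not involve $d$. However, it gives the rate $1/\sqrt m$ only when $T$ is of order at least $m^2$, and every iteration calls an inference routine.

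For general convex losses, the term $\eta\sqrt T$ is necessary (Vansover-Hager et al., 2025). The known example takes a maximum over $e^{\Omega(m)}$ affine functions. In SOP this means $\log d=\Omega(m)$, where the complexity-based bound is vacuous as well. The example thus says nothing about the regime $\log d\ll m$ that motivates the theory. There one might hope to combine the two analyses and obtain a label-free rate after any moderate number of passes.

In this paper, we show that this is impossible, and we determine what can be achieved. We make three contributions.

1. We show that $\sqrt T$ in (1) can be replaced by $K\sqrt{\log d}$, for every factor graph and with no logarithm of $m$. Tuned SGD therefore has rate $(\log d)^{1/4}/\sqrt m$ for all $T\ge m$.

2. Our main result is a lower bound that matches this upper bound, with $K$ replaced by $Ke^{-O(\sqrt{\log K})}$. Thus $\sqrt{\log d}$ multiplies almost the whole stability term $\eta K$, and further passes reduce its effect very slowly.

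3. We deduce that the choice $T\asymp m^2$ of Mustafa et al. cannot be improved, other than by stopping after a bounded number of passes, as soon as $\log d\ge e^{C\sqrt{\log m}}$. At this label size, their complexity-based bound is still $m^{-1/2+o(1)}$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and applies them, and Section 5 lists open questions. All proofs are in the supplementary material.

## 2 Related Work

We begin with generalization bounds for SOP. McAllester (2007) gave PAC-Bayesian bounds, and Cortes et al. (2016) gave Rademacher bounds for general factor graphs that scale as $\sqrt d$. Mustafa et al. (2021) and Li and Liu (2021) made this dependence logarithmic. Bello et al. (2019) proved minimax lower bounds in terms of a combinatorial dimension. None of these works bounds the risk of SGD from below.

We next turn to gradient methods for nonsmooth convex losses. Bounds of the form (1) go back to Bassily et al. (2020) and Lei and Ying (2020). Amir et al. (2021) showed that full-batch gradient descent can have excess risk $\Omega(\eta\sqrt T)$. Schliserman et al. (2024) and Livni (2024) reduced the dimension of this example by using a function of Feldman (2016). Vansover-Hager et al. (2025) obtained the same lower bound for SGD with replacement once $T\gtrsim m\log m$. Burla and Livni (2026) showed that all empirical risk minimizers can fail in dimension linear in $m$.

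These examples need exponentially many candidate directions. Livni (2024) also treats dimension $D<m$, where Feldman's function has $e^{\Theta(D)}$ pieces. His bound for gradient descent then carries a factor $D/m$, so it is $O(1/\sqrt m)$ whenever $D\le\sqrt m$. Our lower bound exceeds $1/\sqrt m$ by an unbounded factor however slowly $d$ grows with $m$.

On the positive side, Koren et al. (2022) studied SGD with replacement at $T=m$ and obtained the optimal rate. Amir et al. (2022) obtained a nearly optimal rate for gradient descent on scalar generalized linear losses, by applying uniform convergence around a deterministic trajectory. Our upper bound combines their idea with the nonnegative Bregman remainders of Carmon et al. (2024) and the Gaussian perturbation argument of McAllester (2007).

Our lower bound inherits two devices from the examples above. One is a Nemirovski-type maximum that uses a fresh coordinate at each step. The other is a Feldman-type maximum that vanishes on the training set. We also use sparse parity-check codes (Gallager, 1962), cascades of such codes (Spielman, 1996), and authentication paths in hash trees (Merkle, 1987; Blum et al., 1994). What is new is a convex loss with few pieces on which SGD builds such a tree, and whose pieces verify it.

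## 3 Problem Formulation

We use the model of Mustafa et al. (2021). The output space is a finite product $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$. A factor $f\in F$ sees a subtuple $y_f\in\mathcal Y_f$ of the output, where $|\mathcal Y_f|\le d$. The feature map is $\Psi(x,y)=\sum_{f\in F}\Psi_f(x,y_f)\in\mathbb R^D$, with $\|\Psi_f\|\le\Psi^*$. Unmarked norms are Euclidean.

Fix a margin $\rho>0$ and a task loss $L\ge0$ with $L(y,y)=0$. The structured hinge loss at $z=(x,y)$ is

$$
\ell(w,z)=\max_{y'\in\mathcal Y}\Big\{L(y',y)+\frac1\rho\big\langle w,\Psi(x,y')-\Psi(x,y)\big\rangle\Big\}.
$$

It is convex in $w$, and it is $G$-Lipschitz whenever $2|F|\Psi^*/\rho\le G$. We write $R(w)=\mathbb E_z\ell(w,z)$ and let $w^*$ be a minimizer of $R$ over $\mathbb R^D$.

**Remark 1.** Mustafa et al. state their results for the clipped loss $L_\rho=\min\{M,\ell\}$, where $M=\max L$. Their stability proofs use convexity, which holds for $\ell$ but not in general for $L_\rho$. We therefore read (1), and state our upper bound, for $\ell$. Our lower bound holds for both losses.

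Let $S=(z_1,\dots,z_m)$ be an i.i.d. sample, and let $i_1,i_2,\dots$ be independent and uniform on $[m]$. Given a measurable selection of subgradients $\ell'$, SGD computes

$$
w^{(1)}=0,\qquad w^{(t+1)}=w^{(t)}-\eta\,\ell'(w^{(t)},z_{i_t}),\qquad \bar w=\frac1T\sum_{t=1}^Tw^{(t)}.
$$

We call $K=T/m$ the number of passes. Throughout, $m\ge2$, $K\ge1$ and $d\ge3$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Definition 1 (Worst-case excess risk).** Fix $G,\Lambda>0$. Let $\mathcal E=\mathcal E(\eta,T,m,d)$ be the supremum of $\mathbb E[R(\bar w)]-R(w^*)$ over all subgradient selections and all problems as above with $2|F|\Psi^*/\rho\le G$ and $\|w^*\|\le\Lambda$. Let $\mathcal E^*=\inf_{\eta>0}\mathcal E$.

In this notation, (1) is a bound on $\mathcal E$. It is Theorem 4 of Mustafa et al. (2021), with the dependence on $\rho$ and $\|w^*\|$ written out; see also Bassily et al. (2020).

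## 4 Main Results

We first improve (1), and then show that little room remains.

### 4.1 Upper Bounds

**Theorem 1.** *For every $\eta>0$,*

$$
\mathcal E\lesssim\frac{\Lambda^2}{\eta T}+\eta G^2\Big(K+\min\big\{K\sqrt{\log d},\ \sqrt T,\ e^{2K}\big\}\Big).
$$

The second entry of the minimum comes from (1). The third matters only when $K=O(\log\log d)$, and reflects the examples that SGD has not yet drawn.

For the first entry, we show that the iterates stay within $O(\eta GK\sqrt m)$ of a deterministic trajectory. Subtracting the linearization of the loss along that trajectory leaves a nonnegative remainder. It then suffices to compare the empirical and population means of the remainder up to a constant factor, which costs no logarithm of $m$. The details are in Appendix A.

### 4.2 Lower Bounds

**Theorem 2.** *There is an absolute constant $C_1>0$ such that, with $\widetilde K=K\exp\big(-C_1\sqrt{\log(2K)}\big)$, for every $\eta>0$,*

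$$
\mathcal E\gtrsim\min\Big\{G\Lambda,\frac{\Lambda^2}{\eta T}\Big\}+\eta G^2\Big(K+\min\big\{\widetilde K\sqrt{\log d},\ \sqrt T,\ e^{\widetilde K}\big\}\Big).
$$

*The bound is attained by problems with a single factor, for every subgradient selection. It remains true if $\ell$ is replaced by $L_\rho$ in both the algorithm and the risk.*

We describe the idea for $G=1$; the proof is in Appendix B. SGD can store information in two ways. Each example is drawn about $K$ times, so SGD can store its membership bit with amplitude $\eta K$. This storage is stable, and by itself it cannot cause a generalization gap larger than $\eta K$. Nonsmoothness also lets $\tau$ steps write one word of $\log d$ bits with amplitude $\eta\sqrt\tau$, and this storage is unstable.

We use the unstable storage only for a checksum. The leaves of a tree hold the membership bits, and each inner node stably holds sparse parity checks of its children. Only the word at the root is written unstably.

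A label is a claim about the words along one path of the tree, asserting that the current example is not in the sample. A claim that agrees with the stored words produces a large loss, and for a fresh example the true claim does so. For a training example, every claim either contradicts the root or contradicts nearly $\log d$ stable bits at once. In the second case the Euclidean discrepancy is nearly $\eta K\sqrt{\log d}$.

**Remark 2.** A simpler plan would split the sample into groups of $\log d$ examples and run one of the earlier constructions on each group. A group receives about $K\log d$ steps, so this plan cannot give more than $\eta\sqrt{K\log d}$ beyond the term $\eta K$. It would suggest that $\log d$ passes remove the label size. Theorem 2 shows that they do not.

Optimizing the step size gives two corollaries, proved in Appendix C.

**Corollary 1 (Fourth-root rate).** *For all $T\ge m$, we have $\mathcal E^*\lesssim G\Lambda(\log d)^{1/4}/\sqrt m$. Suppose that $d\to\infty$, that $(\log\log d)^2\le K\le m/\log d$, and that $\log K=o((\log\log d)^2)$. Then*

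$$
\mathcal E^*=\frac{G\Lambda\,(\log d)^{1/4-o(1)}}{\sqrt m}.
$$

The range of $K$ includes $(\log d)^a$ for every fixed $a>0$, provided $m\ge(\log d)^{a+1}$.

**Corollary 2 (Quadratically many iterations).** *Let $C_2=4C_1$.*

*(a) Along any sequence of parameters with $\log d\ge e^{C_2\sqrt{\log m}}$, we have $\mathcal E^*=O(G\Lambda/\sqrt m)$ if and only if $\min\{T/m,\ m^2/T\}=O(1)$.*

*(b) Suppose that $\log^2m\le K\le m$ and $\log d\ge(m/K)\,e^{C_2\sqrt{\log m}}$. Then (1) is tight up to an absolute constant for every $\eta\ge\Lambda/(GT)$.*

**Remark 3.** Theorems 1 and 2 do not match up to constants in every regime, because $\widetilde K<K$. Like (1), they concern the surrogate risk of one algorithm and allow arbitrary features and task losses. We make no lower-bound claim for other algorithms, or for a prescribed task loss such as the Hamming loss.

### 4.3 Applications

**Example 1 (Markov networks).** Suppose each factor touches $v$ variables with $c$ values each, so that $d=c^v$. The Rademacher bound of Cortes et al. (2016) grows with $v$ as $c^{v/2}$, and that of Mustafa et al. (2021) as $\sqrt v$. For $K\le m$, the best rate that follows from (1) is $G\Lambda(Km)^{-1/4}$. With $\eta=\Lambda\sqrt m/(GT(\log d)^{1/4})$, Theorem 1 gives

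$$
\mathbb E[R(\bar w)]-R(w^*)\lesssim\frac{G\Lambda\,(v\log c)^{1/4}}{\sqrt m}\qquad\text{for every }T\ge m.
$$

**Example 2 (One factor of high order).** Consider a single factor on $v$ binary variables. By Corollary 1, the exponent of $v$ in Example 1 cannot be reduced. By Corollary 2(a), $v=\lceil e^{C_2\sqrt{\log m}}\rceil$ variables suffice to make every schedule with $m\ll T\ll m^2$ suboptimal. Encoding Feldman's function as used by Vansover-Hager et al. (2025) would take $v=\Omega(m)$ variables.

## 5 Conclusion

We have characterized how the risk of multi-pass SGD for SOP depends on the label size, up to a subpolynomial change in the number of passes. Between the bounded-pass regime and the regime $T\gtrsim m^2$, tuned SGD can lose a factor of nearly $(\log d)^{1/4}$, and it never loses more.

One open question is whether the factor $e^{O(\sqrt{\log K})}$ between $K$ and $\widetilde K$ can be reduced. In our construction it balances the branching of the tree against a constant loss at each level. A second question is whether the lower bound persists for the Hamming loss.

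# Supplementary Material

## A Proofs on Upper Bounds

Let $u_0=0$, and let $u_t$ minimize $R(u)+\|u-u_{t-1}\|^2/(2\eta)$. This sequence is deterministic, and $p_t=(u_{t-1}-u_t)/\eta$ lies in $\partial R(u_t)$.

For finite convex integrands on $\mathbb R^D$ with finite expectation, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Rockafellar and Wets, 1982). We can thus choose $\gamma_t(z)\in\partial\ell(u_t,z)$ with $\mathbb E_z\gamma_t(z)=p_t$. Define

$$
B_t(w,z)=\ell(w,z)-\ell(u_t,z)-\langle\gamma_t(z),w-u_t\rangle\in\big[0,\ 2G\|w-u_t\|\big],
$$

and put

$$
\hat B_t=\frac1m\sum_{i=1}^mB_t(w^{(t)},z_i),\qquad \bar B_t=\mathbb E_zB_t(w^{(t)},z),\qquad r=3\eta GK\sqrt m .
$$

**Lemma A.1.** *We have $\mathbb E\|w^{(t)}-u_t\|^2\le r^2$ for $t\le T$, and $\frac1T\sum_t\mathbb E\hat B_t\le3\eta G^2K$. Moreover,*

$$
\mathbb E[R(\bar w)]-R(w^*)\le\frac{2\Lambda^2}{\eta T}+3\eta G^2K+\frac1T\sum_{t=1}^T\mathbb E\bar B_t .
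$$

*Proof.* Let $g_t$ be the subgradient used at step $t$. Put $e_t=w^{(t)}-u_{t-1}$ and $r_t^2=\mathbb E\|e_t\|^2$. Since $e_{t+1}=e_t-\eta(g_t-p_t)$ and $w^{(t)}-u_t=e_t+\eta p_t$,

$$
\|e_{t+1}\|^2=\|e_t\|^2-2\eta\langle g_t-p_t,w^{(t)}-u_t\rangle+\eta^2\big(\|g_t\|^2-\|p_t\|^2\big).
$$

By convexity, the inner product is at least $B_t(w^{(t)},z_{i_t})+\langle\gamma_t(z_{i_t})-p_t,\ e_t+\eta p_t\rangle$. The vector $\frac1m\sum_i\gamma_t(z_i)-p_t$ has mean zero and second moment at most $G^2/m$. Averaging over $i_t$ and applying the Cauchy–Schwarz inequality gives

$$
r_{t+1}^2+2\eta\,\mathbb E\hat B_t\le r_t^2+\frac{2\eta Gr_t}{\sqrt m}+\eta^2G^2.\tag{A.1}
$$

Since $r_1=0$, induction gives $r_{t+1}\le\eta G(t/\sqrt m+\sqrt t)$. Hence $r_t\le2\eta GK\sqrt m$ for $t\le T$. The first claim follows because $\|p_t\|\le G$, and the second follows by summing (A.1).

For the last claim we use standard estimates for proximal points (Güler, 1991), which we rederive. Expanding $\|u_{j-1}-w^*\|^2=\|u_j-w^*+\eta p_j\|^2$ and summing gives

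$$
\sum_{j\le t}\Big(2\eta\big(R(u_j)-R(w^*)\big)+\eta^2\|p_j\|^2\Big)\le\Lambda^2.\tag{A.2}
$$

Monotonicity of $\partial R$ gives $\|p_{j+1}\|\le\|p_j\|$, and convexity gives $R(u_j)-R(u_{j+1})\ge\eta\|p_{j+1}\|^2$. The $j$-th summand in (A.2) is therefore at least $(2(t-j)+1)\eta^2\|p_t\|^2$. It follows that $\|p_t\|\le\Lambda/(\eta t)$.

Now $R(w^{(t)})=R(u_t)+\langle p_t,e_t+\eta p_t\rangle+\bar B_t$. The middle term has expectation at most $G\Lambda(m^{-1/2}+t^{-1/2})+\eta G^2$. Averaging over $t$, and using (A.2) and the convexity of $R$, we obtain

$$
\mathbb E[R(\bar w)]-R(w^*)\le\frac{\Lambda^2}{2\eta T}+\frac{3G\Lambda}{\sqrt m}+\eta G^2+\frac1T\sum_t\mathbb E\bar B_t .
$$

Finally, $2G\Lambda/\sqrt m\le\Lambda^2/(\eta T)+\eta G^2K$. ∎

**Lemma A.2.** *For $t\le T$, we have $\mathbb E\bar B_t\lesssim\mathbb E\hat B_t+Gr\sqrt{(\log d)/m}$.*

*Proof.* Let $\xi$ be a standard Gaussian vector. The vector $\gamma_t(z)$ is a convex combination of slopes of $\ell(\cdot,z)$. Hence, for all $w$, $z$ and $\sigma>0$,

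$$
|B_t(w+\sigma\xi,z)-B_t(w,z)|\le\frac{2\sigma}\rho\sum_{f\in F}\max_{y_f}|\langle\xi,\Psi_f(x,y_f)\rangle|.
$$

By the usual moment bound for Gaussian maxima, the right side has $L^4$-norm at most $\sigma\omega$, where $\omega=CG\sqrt{\log d}$ and $C$ is absolute.

Fix $\lambda,\sigma>0$. Put $X(v,z)=\mathbb I[B_t(v,z)>2\lambda]$ and $q=(\sigma\omega/\lambda)^4$. Markov's inequality gives

$$
\mathbb I[B_t(w,z)>3\lambda]-q\ \le\ \mathbb E_\xi X(w+\sigma\xi,z)\ \le\ \mathbb I[B_t(w,z)>\lambda]+q.\tag{A.3}
$$

Let $\bar X(v)$ and $\hat X(v)$ be the population and empirical means of $X(v,\cdot)$. For fixed $v$ we have $\mathbb E_S\exp(m(\bar X(v)/2-\hat X(v)))\le1$, because $1-1/e\ge1/2$. Apply the Donsker–Varadhan inequality with prior $\mathcal N(u_t,\sigma^2I)$ and posterior $\mathcal N(w^{(t)},\sigma^2I)$. Their expected divergence is at most $r^2/(2\sigma^2)$, so Jensen's inequality gives

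$$
\mathbb E\bar X(w^{(t)}+\sigma\xi)\le2\,\mathbb E\hat X(w^{(t)}+\sigma\xi)+\frac{r^2}{\sigma^2m}.
$$

Set $\lambda_0=r\omega/\sqrt m$ and $\sigma=(r/\sqrt m)(\lambda/\lambda_0)^{2/3}$. Let $z$ be a fresh example and $i$ an independent uniform index. By (A.3),

$$
\mathbb P\big(B_t(w^{(t)},z)>3\lambda\big)\le2\,\mathbb P\big(B_t(w^{(t)},z_i)>\lambda\big)+4(\lambda/\lambda_0)^{-4/3}.
$$

We integrate over $\lambda\ge\lambda_0$, and bound the left side by $1$ for $\lambda<\lambda_0$. Since $B_t\ge0$, this gives $\frac13\mathbb E\bar B_t\le2\mathbb E\hat B_t+13\lambda_0$. ∎

**Lemma A.3.** *For $t\le T$, we have $\mathbb E\bar B_t\le2\cdot4^K\,\mathbb E\hat B_t+4\cdot2^KGr/\sqrt m$.*

*Proof.* Let $U$ count the indices missing from $I=(i_1,\dots,i_T)$. Given $I$, the corresponding examples are independent of $w^{(t)}$. Since $B_t\ge0$, we get $\mathbb E[\hat B_t\mid I]\ge\frac Um\mathbb E[\bar B_t\mid I]$.

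We have $\mathbb EU=m(1-1/m)^T\ge m4^{-K}$. Also $\operatorname{Var}U\le\mathbb EU$, because $(1-2/m)^T\le(1-1/m)^{2T}$. By Chebyshev's inequality, the event $\{U<\mathbb EU/2\}$ has probability at most $4^{K+1}/m$. Its complement contributes at most $2\cdot4^K\mathbb E\hat B_t$ to $\mathbb E\bar B_t$. On the event itself, we use $\mathbb E\bar B_t^2\le4G^2r^2$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* Lemmas A.1 and A.2 give the entry $K\sqrt{\log d}$. Lemmas A.1 and A.3 give the entry $e^{2K}$, since $K4^K\le e^{2K}$. The entry $\sqrt T$ is (1). ∎

## B Proofs on Lower Bounds

### B.1 Reduction to Piecewise Affine Losses

A *$k$-piece problem* consists of a finite set $Z$ with the uniform distribution and a loss

$$
\varphi(w,z)=\max_{i\in[k]}\{a_i+\langle w,\psi_i(z)\rangle\},\qquad\|\psi_i(z)\|\le7,
$$

whose intercepts $a_i$ do not depend on $z$. On such a problem we always run SGD with step size $1$. Pieces may be repeated, so $k$ can be increased freely.

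**Lemma B.1.** *Let $\chi=G/14$, and take a $k$-piece problem whose risk has a minimizer $w^\circ$. There is a single-factor SOP problem with $k+1$ labels and $2\Psi^*/\rho\le G$ for which the following hold, under both $\ell$ and $L_\rho$.*

- *The point $\eta\chi w^\circ$ minimizes the risk.*
- *Every run of $T$ steps of SGD with step size $\eta$ equals $\eta\chi$ times a run on $\varphi$.*
- *The excess risk of this run is $\eta\chi^2$ times that of the run on $\varphi$.*

*Proof.* Let $\mathcal X=Z$ and $\mathcal Y=\{0,\dots,k\}$, and let the true label always be $0$. For $i\in[k]$, put

$$
\Psi(z,0)=0,\qquad\Psi(z,i)=\rho\chi\psi_i(z),\qquad L(i,0)=L_0+\eta\chi^2a_i .
$$

Let all other off-diagonal values of $L$ equal $M$. Then

$$
\ell(\eta\chi w,(z,0))=\max\{0,\ L_0+\eta\chi^2\varphi(w,z)\}.
$$

Choose $L_0$ so that all $L(i,0)$ are positive and the second argument is positive on the ball $\|w\|\le7T+\|w^\circ\|+1$. The interior of this ball contains $w^\circ$ and all iterates, which proves the claims for $\ell$.

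Next, choose $M$ larger than $|Z|$ times the maximum of the displayed loss on the ball. Clipping is then inactive on the ball. At any point where it is active for some $z$, the clipped risk is at least $M/|Z|$, which exceeds the risk of $\eta\chi w^\circ$. This proves the claims for $L_\rho$. ∎

The next lemma supplies two standard terms; compare Amir et al. (2021) and Zhang et al. (2023).

**Lemma B.2.** *We have $\mathcal E\gtrsim\min\{G\Lambda,\Lambda^2/(\eta T)\}$ and $\mathcal E\gtrsim\eta G^2K$.*

*Proof.* Both examples are one-dimensional and have two pieces.

First take $\varphi(w)=\gamma|w-w^\circ|$, with $w^\circ=\Lambda/(\eta\chi)$ and $\gamma=\min\{1,w^\circ/(2T)\}$. All iterates are at most $w^\circ/2$, so the excess risk is at least $\gamma w^\circ/2$.

Next take $Z=\{-1,1\}$ and $\varphi(w,z)=-zw+|w|/(2\sqrt m)$. The risk is $|w|/(2\sqrt m)$. The sample mean $\hat z$ satisfies $\mathbb E|\hat z|\ge1/\sqrt{3m}$ by the fourth-moment method. Moreover,

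$$
\big|\mathbb E[\bar w\mid S]\big|\ge\frac{T-1}2\Big(|\hat z|-\frac1{2\sqrt m}\Big).
$$

The expected excess risk is therefore $\gtrsim(T-1)/m\ge K/2$. In both cases, Lemma B.1 completes the proof. ∎

The main work lies in the following statement.

**Proposition B.3.** *There is an absolute constant $C_0$ with the following property. Let $b\ge2$ and $h,s\ge1$ be integers, and put $n=sb^h$, $\tau=\lceil Kn\rceil$ and $Q=C_0^hb^2$. Suppose that*

$$
n\le m,\qquad b^h\le K/Q^4,\qquad\log\tau\le\min\{s/C_0,\ K/Q^3\}.\tag{B.1}
$$

*Then there is a $2^{8hbs}$-piece problem whose risk is minimized at $0$, and on which SGD has expected excess risk $\gtrsim\sqrt{Kn}$ for every subgradient selection.*

Sections B.2–B.4 prove the proposition. They use the parameters

$$
\theta=10^{-5},\quad\Theta=2^{11},\quad\alpha=\frac KQ,\quad\delta=\frac s{200b},\quad\epsilon=\frac{\theta\delta}{hbs}=\frac\theta{200hb^2},
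$$

$$
\lambda_j=\frac{2\Theta^{-j}}{sb^j},\quad\zeta=\frac{\Theta^{-h}}{8n},\quad\omega=5\log\tau,\quad N_1=\Big\lceil\frac{2\alpha}\zeta\Big\rceil,\quad N_0=(h+1)N_1 .
$$

By (B.1), $\tau\ge s\ge C_0\log2$. Taking $C_0$ large thus makes $s$ and $\tau$ exceed any given absolute constant. It also ensures that

$$
\epsilon\ge\frac1Q,\qquad4+3\omega\le\epsilon\alpha,\qquad N_0\le\frac{\epsilon\tau}{3200},\qquad\frac{\sqrt{\tau hbs}}{\alpha\delta}\le1.\tag{B.2}
$$

The first inequality is immediate, and the second follows from $\epsilon\alpha\ge K/Q^2\ge Q\log\tau$. The third follows from $N_0\le34h\Theta^h\tau/Q$. For the fourth, $\tau\le2K^2s/Q^4$ bounds the left side by $200\sqrt{2h}\,b^{3/2}/Q$.

### B.2 The Construction

We need a sparse parity-check matrix, which Gallager's random construction provides.

**Lemma B.4.** *There is a matrix $A\in\mathbb F_2^{s\times bs}$ with first row $(1,0,\dots,0)$ and at most five ones per column, such that every nonzero vector in its kernel has Hamming weight greater than $\delta$.*

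*Proof.* On the other $s-1$ rows, let each column be a sum of four independent uniformly random unit vectors. A given set of $k$ columns sums to zero only if its $4k$ unit vectors can be split into equal pairs. This has probability at most $(4k-1)!!\,(s-1)^{-2k}\le(4k/s)^{2k}$. The probability of failure is therefore at most

$$
\sum_{1\le k\le\delta}\Big(\frac{ebs}k\Big)^k\Big(\frac{4k}s\Big)^{2k}=\sum_{1\le k\le\delta}\Big(\frac{16ebk}s\Big)^k\le\sum_{k\ge1}4^{-k}<1.\qquad∎
$$

**The tree.** Take an ordered complete $b$-ary tree with leaves at level $0$ and root $o$ at level $h$. Each node $\nu$ has a parameter vector $u_\nu\in\mathbb R^s$. For an inner node, $u^{\rm in}_\nu\in\mathbb R^{bs}$ denotes the concatenation of its children's vectors.

The $n$ coordinates at level $0$ are indexed, in order, by *points* $z\in[n]$, and $u_z$ is the coordinate of $z$. The point $z$ lies *below* the nodes $\nu_0(z),\dots,\nu_h(z)=o$ on its path to the root.

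There are further parameters $v_{H,k}$ for $H\in\{0,1\}^s$ and $k\in[\tau]$. We write $w=(u,v)$ and $V_H=\frac1\tau\sum_kv_{H,k}$.

For a binary word $\beta$ and a real vector $x$ of the same length, put

$$
\Delta(\beta,x)=\sum_{e:\beta_e=0}x_e+\sum_{e:\beta_e=1}(\alpha-x_e).
$$

This is affine in $x$. If $c$ is binary, then $\Delta(\beta,\alpha c)/\alpha$ is the Hamming distance between $\beta$ and $c$.

The loss is a sum $\varphi=\varphi^{\rm hash}+\varphi^{\rm write}+\varphi^{\rm test}$ of three terms.

**The hashing term.** For a leaf, let $g_\nu=\|u_\nu\|_1$. For an inner node, let

$$
g_\nu=\max_{\beta\in\{0,1\}^{bs}}\big\{\Delta(A\beta,u_\nu)-16\,\Delta(\beta,u^{\rm in}_\nu)\big\}+2\sum_{e=1}^s\operatorname{dist}\big(u_{\nu,e},[0,\alpha]\big),
$$

where $A\beta$ is computed modulo $2$. Put

$$
\varphi^{\rm hash}(w,z)=|u_z-\alpha|+\sum_{j=0}^h\lambda_j\,g_{\nu_j(z)} .
$$

**The writing term.** Put

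$$
\varphi^{\rm write}(w)=\max\Big\{0,\ \max_{H,k}\Big[\zeta\sum_{e:H_e=1}\Big(u_{o,e}-\frac\alpha2\Big)-\frac{\zeta\alpha k}{8\tau}-v_{H,k}\Big]\Big\}.
$$

**The testing term.** Consider tuples $\beta=(\beta_1,\dots,\beta_h)$, where $\beta_j\in\{0,1\}^{bs}$ is indexed like $u^{\rm in}_{\nu_j(z)}$. Such a tuple is a *denial of $z$* if it satisfies two conditions:

- the entry of $\beta_1$ at $z$ is $0$;
- for $1\le j<h$, the block of $\beta_{j+1}$ belonging to the child $\nu_j(z)$ equals $A\beta_j$.

Put

$$
\operatorname{mis}_z(\beta,u)=\frac1{\alpha\delta}\sum_{j=1}^h\Delta\big(\beta_j,u^{\rm in}_{\nu_j(z)}\big),
$$

$$
\varphi^{\rm test}(w,z)=\sqrt\tau\,\max\Big\{0,\ \max_{\beta\text{ a denial of }z}\big[V_{A\beta_h}-\operatorname{mis}_z(\beta,u)-3\theta\big]\Big\}.
$$

**The full problem.** Take $P=\lceil100m/n\rceil$ such trees with disjoint parameters, and let $Z=[P]\times[n]$. The loss of an example is $\varphi$ evaluated on the parameters of its own tree. The sampling density $\pi=m/(Pn)$ lies in $[1/101,1/100]$.

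**Lemma B.5.** *Let $\nu$ be an inner node and $c\in\{0,1\}^{bs}$. Suppose that $\|u^{\rm in}_\nu-\alpha c\|_\infty\le\alpha/4$ and $u_\nu\in[-\alpha/4,5\alpha/4]^s$. Then $\beta=c$ is the unique maximizer in $g_\nu$.*

*Proof.* Changing $k\ge1$ bits of $c$ increases $16\Delta(\beta,u^{\rm in}_\nu)$ by at least $8k\alpha$. It changes at most $5k$ bits of $A\beta$, and each of these changes $\Delta(A\beta,u_\nu)$ by at most $3\alpha/2$. The net change is at most $-k\alpha/2$. ∎

**Lemma B.6.** *The construction is a $2^{8hbs}$-piece problem. For one tree and every $w$,*

$$
\frac1n\sum_z\big(\varphi(w,z)-\varphi(0,z)\big)\ \ge\ \frac1n\sum_z\varphi^{\rm test}(w,z)\ \ge\ 0 .
$$

*In particular, $0$ minimizes the risk.*

*Proof.* In the hashing and writing terms, the intercepts do not depend on $z$. In the testing term, the intercept of a tuple $\beta$ is negative and does not depend on $z$ either. If $\beta$ is not a denial of $z$, we include it with this intercept and slope zero. This does not change the function, and it makes the index set independent of $z$.

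The three terms have at most $2^{1+s}(2^{bs}3^s)^h$, $1+2^s\tau$ and $1+2^{hbs}$ pieces, respectively. Since $\tau\le2^s$, the product of these numbers is at most $2^{8hbs}$.

The slopes of the hashing term have norm at most $1+\lambda_0\sqrt s+19\sqrt{bs}\sum_{j\ge1}\lambda_j\le3$. Those of the writing term have norm at most $1+\zeta\sqrt s\le2$. Those of the testing term have norm at most $2$ by (B.2).

The writing and testing terms are nonnegative and vanish at $0$. It remains to show that $0$ minimizes

$$
\sum_z\varphi^{\rm hash}(w,z)=\sum_z|u_z-\alpha|+2\sum_{j=0}^h\Theta^{-j}\sum_{\nu\text{ at level }j}g_\nu .
$$

If $\|u\|_\infty\le\alpha/4$, Lemma B.5 with $c=0$ gives $g_\nu=\|u_\nu\|_1-16\sum_eu^{\rm in}_{\nu,e}$ at every inner node. A coordinate at level $j$ with value $x$ then adds at least $\Theta^{-j}(2-1-32/\Theta)|x|\ge0$ to the value at $0$. So $0$ is a local minimizer, and by convexity a global one. ∎

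### B.3 A Good Event

Fix one tree. A point is *sampled* if it occurs in $S$. A *visit* is a step of SGD whose example belongs to this tree. Only visits change the parameters of the tree.

Let $E_1$ be the event that point $1$ is sampled and that each leaf has between $\pi s/2$ and $2\pi s$ training examples below it, counted with multiplicity. By Chernoff's bound and (B.1),

$$
\mathbb P(E_1)\ge1-e^{-\pi}-2b^he^{-\pi s/8}\ge1/400 .
$$

Condition on a sample in $E_1$. The tree then holds $m_1\in[\pi n/2,2\pi n]$ examples. The expected number of visits is $\mu=Km_1\in[\tau/800,\tau/50]$.

Let $E_2$ be the event that there are

- at most $\tau$ visits in the first $T$ steps,
- at least $\mu/4$ visits in the first $\lceil T/2\rceil$ steps, and
- at least $\epsilon\mu/4$ visits in the first $\lfloor\epsilon T\rfloor$ steps.

By (B.2), $\epsilon\mu/4\ge N_0$. Since $\epsilon K\ge1$, we also have $\epsilon\mu\ge s/202$. The inequalities of Markov and Chernoff show that $E_2$ fails with probability at most $1/50+2e^{-\epsilon\mu/16}\le1/4$.

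Extend the sequence $(i_t)$ indefinitely. The indices drawn at successive visits are i.i.d. and uniform on the $m_1$ examples of the tree. For a node or a sampled point $\nu$, let $p_\nu$ be the fraction of these examples that lie below or at $\nu$. For an interval $J\subseteq[\tau]$ of visits, let $N_\nu(J)$ count the visits in $J$ that draw such an example.

Let $E_3$ be the event that, for all such $\nu$ and $J$,

$$
\tfrac12p_\nu|J|-\omega\le N_\nu(J)\le2p_\nu|J|+\omega .
$$

Markov's inequality applied to $e^{\pm N_\nu(J)}$ shows that each of these inequalities fails with probability at most $e^{-\omega}=\tau^{-5}$. There are at most $4\tau^3$ of them. Altogether,

$$
\mathbb P(E_1\cap E_2\cap E_3)\ge1/800.\tag{B.3}
$$

On $E_1$, a node $\nu$ at level $j$ has $sb^j/(4n)\le p_\nu\le4sb^j/n$, and a sampled point $z$ has $p_z\ge50/n$. On $E_1\cap E_3$ we therefore have

$$
\frac{\Theta^{-j}|J|}{4n}-\lambda_j\omega\le\lambda_jN_\nu(J)\le\frac{16\,\Theta^{-j}|J|}n+\lambda_j\omega,\qquad N_z(J)\ge\frac{25|J|}n-\omega.\tag{B.4}
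$$

### B.4 The Trajectory of SGD

We now work on $E_1\cap E_2\cap E_3$, where the argument is deterministic.

Define the *true words* $c_\nu\in\{0,1\}^s$ as follows. At a leaf, $c_\nu$ indicates the sampled points. At an inner node, $c_\nu=Ac^{\rm in}_\nu$, where $c^{\rm in}_\nu$ concatenates the children's words. Point $1$ is sampled, so the form of the first row of $A$ gives $c_o\ne0$.

**Lemma B.7.** *If $z$ is sampled and $\beta$ is a denial of $z$ with $A\beta_h=c_o$, then some $\beta_j$ differs from $c^{\rm in}_{\nu_j(z)}$ in more than $\delta$ positions.*

*Proof.* The words $\beta_1$ and $c^{\rm in}_{\nu_1(z)}$ differ at $z$. Let $j$ be the largest index with $\beta_j\ne c^{\rm in}_{\nu_j(z)}$. Then $A\beta_j=c_{\nu_j(z)}$. For $j=h$ this is the hypothesis, and for $j<h$ it follows from $\beta_{j+1}=c^{\rm in}_{\nu_{j+1}(z)}$. Thus $\beta_j-c^{\rm in}_{\nu_j(z)}$ is a nonzero vector in the kernel of $A$, and Lemma B.4 applies. ∎

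**Lemma B.8.** *For every $i\le\tau$, the state after $i$ visits satisfies the following.*

*(a) All coordinates of $u$ lie in $[-\epsilon\alpha,(1+\epsilon)\alpha]$.*

*(b) If $\nu$ has level $j$ and $i\ge(j+1)N_1$, then $\|u_\nu-\alpha c_\nu\|_\infty\le\epsilon\alpha$.*

*(c) We have $v\ge0$ and $(i-N_0)/\tau\le V_{c_o}\le1$. If $H\ne c_o$ or $i\le N_0$, then $V_H\le\theta$.*

*(d) For every sampled $z$, the function $\varphi^{\rm test}(\cdot,z)$ vanishes in a neighborhood of the state.*

*Proof.* We use induction on $i$. By (d) at earlier times, the testing term contributes nothing to visits $1,\dots,i$. A subgradient of a finite sum of finite convex functions is a sum of their subgradients, so we may treat the remaining summands separately.

*Step 1: a drift estimate.* A *pull of strength $r$ toward a closed interval $I$* is a displacement of length at most $3r$ with the following property: if the coordinate lies outside $I$, the displacement points toward $I$ and has length at least $r$. The interval may be a single point. Such a pull takes the distance to $I$ from $y$ to at most $\max\{y-r,3r\}$.

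Fix a coordinate of $u$. We split its displacement at visit $k$ into a main part, to which we assign a strength $r_k$, and a remainder of length at most $q_k$. Let $\mathbb I_k(\nu)$ indicate that visit $k$ draws an example below or at $\nu$.

- For the coordinate of a sampled point $z$, the main part comes from $|u_z-\alpha|$. Here $r_k=\mathbb I_k(z)$ and $q_k=\lambda_0\mathbb I_k(\nu_0(z))+16\lambda_1\mathbb I_k(\nu_1(z))$.
- For any other coordinate of a node $\nu$ at level $j$, the main part comes from $\lambda_jg_\nu$, and $r_k=\lambda_j\mathbb I_k(\nu)$. If $j<h$, the remainder comes from the parent $\nu'$, and $q_k=16\lambda_{j+1}\mathbb I_k(\nu')$. If $j=h$, it comes from the writing term, and $q_k=\zeta$.

In every case $r_k,q_k\le1$. By (B.4) and $256/\Theta=1/8$, every interval $J\subseteq[\tau]$ satisfies

$$
\sum_{k\in J}(r_k-q_k)\ge\zeta|J|-3\omega .
$$

Suppose that, at each visit $k$ with $i_0<k\le i$, the main part is a pull of strength $r_k$ toward $I$. The distance $y_k$ to $I$ after visit $k$ then obeys $y_k\le\max\{y_{k-1}-r_k,3\}+q_k$. Unrolling this recursion gives

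$$
y_i\le\max\{y_{i_0}-\zeta(i-i_0),\ 4\}+3\omega.\tag{B.5}
$$

*Step 2: proof of (a).* At level $0$, the main part is always a pull toward $\alpha$ times the true bit, and hence toward $[0,\alpha]$. At an inner node, the maximum in $g_\nu$ contributes a partial derivative in $[-1,1]$. The distance term contributes one in $[-2,2]$, which equals $2$ above $\alpha$ and $-2$ below $0$. So the main part is again a pull toward $[0,\alpha]$. Now (B.5) with $i_0=0$ and $y_0=0$, together with (B.2), gives (a).

*Step 3: proof of (b).* We claim that at all visits after $i_0=jN_1$, the main part for $u_{\nu,e}$ is a pull toward the point $\alpha c_{\nu,e}$. For $j=0$ this was noted in Step 2.

For $j\ge1$, parts (a) and (b) at earlier times allow us to apply Lemma B.5 with $c=c^{\rm in}_\nu$. Locally, $g_\nu$ then depends on $x=u_{\nu,e}$ through $(-1)^{c_{\nu,e}}x+2\operatorname{dist}(x,[0,\alpha])$. This function has slopes in $[1,3]$ to the right of $\alpha c_{\nu,e}$ and in $[-3,-1]$ to the left, which proves the claim.

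Since $y_{i_0}\le2\alpha\le\zeta N_1$, (B.5) and (B.2) give (b).

*Step 4: proof of (c).* Each visit adds to $v$ a nonnegative vector of total mass at most $1$, supported on the pairs $(H,k)$ that attain the maximum in $\varphi^{\rm write}$. Among the $k$ with $v_{c_o,k}=0$, only the smallest can attain this maximum. Each visit therefore makes at most one such coordinate nonzero. Hence, before each of the first $\tau$ visits, some $v_{c_o,k}$ is still zero.

From $N_0$ visits on, (b) holds at the root. The sum $\sum_{e:H_e=1}(u_{o,e}-\alpha/2)$ is then larger for $H=c_o$ than for any other $H$, by at least $\alpha/4$. This includes $H=0$, for which the sum is zero. A piece $(c_o,k)$ with $v_{c_o,k}=0$ thus strictly exceeds both the zero piece and every piece with $H\ne c_o$.

Consequently, every visit after the $N_0$-th increases $V_{c_o}$ by exactly $1/\tau$ and leaves the other $V_H$ unchanged. Since $N_0/\tau\le\theta$, (c) follows.

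*Step 5: proof of (d).* Let $z$ be sampled, and let $\beta$ be a denial of $z$. By (a), $\operatorname{mis}_z(\beta,u)\ge-\epsilon hbs/\delta=-\theta$. If $A\beta_h\ne c_o$ or $i\le N_0$, then by (c) the bracket in $\varphi^{\rm test}$ is at most $\theta+\theta-3\theta<0$.

Otherwise, (b) and Lemma B.7 give $\operatorname{mis}_z(\beta,u)\ge1-\theta$. The bracket is then at most $1-(1-\theta)-3\theta<0$. This proves (d) and closes the induction. ∎

*Proof of Proposition B.3.* Fix a tree and work on its good event. Let $z$ be an unsampled point. The tuple with $\beta_j=c^{\rm in}_{\nu_j(z)}$ is a denial of $z$, and $A\beta_h=c_o$. Its bracket is affine in $w$, so its value at $\bar w$ is the average of its values at the iterates.

By $E_2$, at least a third of the iterates come after at least $\mu/4\ge\tau/3200$ visits. Lemma B.8(c) then shows that the average of $V_{c_o}$ is at least $\frac13(\frac1{3200}-\theta)\ge10\theta$.

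Also by $E_2$, all but an $\epsilon$-fraction of the iterates come after at least $N_0$ visits. For those iterates, (b) gives $\operatorname{mis}_z(\beta,u)\le\theta$. For the others, (a) gives $\operatorname{mis}_z(\beta,u)\le2hbs/\delta=2\theta/\epsilon$. The average of $\operatorname{mis}_z(\beta,u)$ is thus at most $3\theta$, and so

$$
\varphi^{\rm test}(\bar w,z)\ge\sqrt\tau\,(10\theta-3\theta-3\theta)=4\theta\sqrt\tau .
$$

At least half of the points are unsampled. By Lemma B.6, the excess risk of the tree is at least $2\theta\sqrt\tau$ on its good event, and it is always nonnegative. The excess risk of the full problem is the average over the trees. By (B.3), its expectation is at least $\theta\sqrt\tau/400$. ∎

### B.5 Proof of Theorem 2

By Lemmas B.1 and B.2, it remains to obtain the term

$$
\Gamma=\min\big\{\widetilde K\sqrt{\log d},\ \sqrt T,\ e^{\widetilde K}\big\}.
$$

Put $\bar h=\lceil\sqrt{\log_2(2K)}\rceil$, $b=2^{\bar h}$ and $\bar Q=C_0^{\bar h}b^2$. Then $\log\bar Q\asymp\sqrt{\log(2K)}$, so we can fix $C_1$ such that $\widetilde K\le K/(2\bar Q^4)$.

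Let $K_0$ be a large absolute constant. If $K\le K_0$, or $m\le K$, or $\log d\le\bar Q^3$, then $\Gamma\lesssim K$ and Lemma B.2 suffices. Assume that none of these holds.

Let $h$ be the largest integer with $b^h\le K/\bar Q^4$. For large $K_0$ we have $1\le h\le\bar h$, so that $Q\le\bar Q$. Also $b^h\ge K/\bar Q^5$. Set

$$
s=\Big\lfloor\min\Big\{\frac m{b^h},\ \frac{\log d}{\bar Q},\ e^{K/\bar Q^4}\Big\}\Big\rfloor\ \ge\ \lfloor\bar Q^2\rfloor .
$$

The first two conditions in (B.1) hold by construction. For the third, note that $\log\tau\le\log(2K^2)+\log s$. For large $K_0$, this is at most $s/C_0$, because $s\ge\lfloor\bar Q^2\rfloor$ and $\bar Q/\log K\to\infty$. It is also at most $\log(2K^2)+K/\bar Q^4\le K/Q^3$.

Since $8hbs\le\frac12\log d$, the number of pieces is at most $\sqrt d\le d-1$. Finally,

$$
Kn=Ksb^h\ge\frac12\min\Big\{T,\ \frac{K^2\log d}{\bar Q^6},\ e^{K/\bar Q^4}\Big\}\ge\frac{\Gamma^2}2 .
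$$

Proposition B.3 and Lemma B.1 now give $\mathcal E\gtrsim\eta G^2\Gamma$, with $w^*=0$.

The largest of our three lower bounds is at least a third of their sum. All three examples pass through Lemma B.1, so they have a single factor and apply to both losses. ∎

## C Proofs of the Corollaries

For $0<\Gamma\le2T$, the infimum over $\eta$ of $\Lambda^2/(\eta T)+\eta G^2\Gamma$ equals $2G\Lambda\sqrt{\Gamma/T}$, which is $O(G\Lambda)$. Capping the first term at $G\Lambda$ therefore changes the infimum by at most a constant factor. Write $\Pi=\mathcal E^*\sqrt m/(G\Lambda)$. Theorems 1 and 2 give

$$
\Pi\lesssim1+\min\big\{(\log d)^{1/4},\ (m/K)^{1/4},\ e^K\big\},\tag{C.1}
$$

$$
\Pi\gtrsim1+\min\big\{e^{-\frac12C_1\sqrt{\log(2K)}}(\log d)^{1/4},\ (m/K)^{1/4},\ e^{\sqrt K/2}\big\}.\tag{C.2}
$$

In (C.2) we used $e^{\widetilde K}/K\gtrsim e^{\sqrt K}$.

*Proof of Corollary 1.* The upper bound is (C.1). Under the stated conditions, the first entry of the minimum in (C.2) is $(\log d)^{1/4-o(1)}$. The other two entries are at least $(\log d)^{1/4}$. ∎

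*Proof of Corollary 2.* For (a), if $\min\{K,m/K\}$ is bounded, then so is $\Pi$ by (C.1). Otherwise, pass to a subsequence on which $K\to\infty$ and $m/K\to\infty$. Eventually $\log(2K)\le2\log m$, so the first entry of the minimum in (C.2) is at least $\exp\big((1-2^{-1/2})C_1\sqrt{\log m}\big)$. All three entries tend to infinity, and hence so does $\Pi$.

For (b), the hypotheses give $\widetilde K^2\log d\ge Km=T$ and $e^{\widetilde K}\gtrsim e^{\sqrt K}\ge m\ge\sqrt T$. They also give $\Lambda^2/(\eta T)\le G\Lambda$. Theorem 2 then matches (1) up to an absolute constant. ∎
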